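\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\rho^{\star}}
\newcommand{\us}{u^{\star}}
\newcommand{\rem}{\rho^{\mathrm{rem}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\jp}[1]{\langle #1\rangle}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Uniform-in-Time KL Bounds for Score-based Transport Modeling
with Critically Singular Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the Kullback-Leibler (KL) error of score-based transport modeling for
mean-field Fokker-Planck equations with kernels of size $1/|x-y|$.
The bound is linear in the initial error and in the largest score matching loss
over one dyadic time window. Its constant is independent of the time horizon,
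the initial densities and the network.
It holds for all sufficiently weak kernels in dimension $d\ge2$, for the planar
Navier-Stokes and repulsive Coulomb equations at any strength, and, when these two
errors are small, for the Keller-Segel equation exactly up to the critical mass $8\pi$.
On finite horizons we also treat measurable coefficients and kernels of any strength.
Counterexamples show that the power $1/|x-y|$ is sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The law of one particle in a large system of interacting diffusions is governed by
the mean-field Fokker-Planck equation
\begin{equation}\tag{MFPE}\label{MFPE}
\begin{aligned}
\partial_t\rs_t&=-\nabla\cdot\bigl(b_t(x,\rs_t)\rs_t-D_t(x)\nabla\rs_t\bigr),\\
b_t(x,\rho)&=f_t(x)-\int_{\R^d}K_t(x,y)\rho(y)\,dy .
\end{aligned}
\end{equation}
A kernel of size $1/|x-y|$ is called critical, because it competes with the
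diffusion at every length scale. The main examples have $d=2$, $D=\nu I$ and
\begin{equation}\label{planar}
K(x,y)=\frac{\chi\,(x-y)+\gamma\,(x-y)^\perp}{|x-y|^2},\qquad \chi,\gamma\in\R .
\end{equation}
For $\chi=0$ this gives the vorticity form of the Navier-Stokes equation.
For $\gamma=0$ it gives repulsive Coulomb drift-diffusion when $\chi<0$ and the
Keller-Segel equation when $\chi>0$. The value $\chi=4\nu$ corresponds to the
critical mass $8\pi$.

Mean field score-based transport modeling (MSBTM), introduced by Lu, Wu and Xiang
\cite{LWX}, replaces the diffusion by a velocity built from a learned score $s_t$:
\begin{equation}\tag{TE}\label{TE}
\partial_t\rho_t=-\nabla\cdot\bigl((b_t(x,\rho_t)-D_ts_t)\rho_t\bigr).
\end{equation}
The error and the score matching loss are
\[
H(t)=\KL(\rho_t\Vert\rs_t),\qquad
\ell(t)=\int(s_t-\nabla\log\rho_t)\cdot D_t(s_t-\nabla\log\rho_t)\,\rho_t\,dx .
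\]
The main estimate of \cite{LWX} (Proposition~1 of the May 2023 preprint) has the form
$H'(t)\le C(t)\ell(t)$, for bounded and twice differentiable $K$.
Its factor $C(t)$ contains the supremum of a quotient with denominator
$|\nabla\log(\rho_t/\rs_t)|$. It therefore depends on both densities, and it is infinite
if $\rho_t/\rs_t$ has a critical point at which $\rho_t\ne\rs_t$ and
$\nabla\rs_t\neq0$. Later estimates remove this quotient, but their constants grow with the
horizon or depend on the regularity of $\rs$.

In this paper, we prove
\begin{equation}\label{intro}
\sup_{t\le T}H(t)\le C\Bigl(H(0)+\sup_{t\le T}\int_{t/2}^t\ell(r)\,dr\Bigr)
\end{equation}
with a constant that depends on the equation alone. For the family \eqref{planar},
such a bound holds for small errors if and only if $\chi<4\nu$. No smallness of the
errors is needed when $\chi\le0$, or when $K$ is any sufficiently weak critical kernel.
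Only one time window appears in \eqref{intro}, so training errors do not accumulate.
In a harmonic trap, for instance, a fixed tolerance on $\ell$ gives a KL error of the same
order for all time.

\subsection*{Related Works}

\paragraph{KL bounds for learned transport}
For $K=0$, the bound of $H$ by $\int\ell$ is due to Boffi and Vanden-Eijnden \cite{BV};
see also \cite{BRS}. The closest work to ours is that of Shen and Wang \cite{SW}, set mainly
on the torus. They obtain a factor $e^{CT}$ for bounded kernels, and for repulsive Coulomb
kernels when the exact velocity, score included, is Lipschitz.
For the Biot-Savart kernel and $C^3$ data bounded away from zero, their constant is uniform in
time but depends on $\nabla\log\rs$ and $\nabla^2\rs/\rs$.
Li and Liu \cite[Theorem~3.5]{LL} treat integrable gradient kernels on bounded domains.
Their factor $e^{CT}$ depends on two-sided bounds for the initial density and on the
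divergence of the learned velocity. All these estimates use the total loss $\int_0^T\ell$.
Related uniform-in-time entropy bounds for particle systems on the whole space
\cite{RS,MRW} rest on bounds for the Hessian of $\log\rs$.

\paragraph{Critical equations with measure data}
Gallagher and Gallay \cite{GG} and Bedrossian and Masmoudi \cite{BM} study
the Navier-Stokes and Keller-Segel equations by placing a self-similar solution at each large
atom of the initial measure. This yields $L^1$ Lipschitz dependence on the data, with a constant
and a time interval that depend on the data \cite[Theorem~3]{BM}. We use their idea at all
scales, and show that a number of such decompositions bounded independently of the
data covers all times. The linear stability of the profiles goes back to \cite{GW,CD},
the comparison of concentrations to \cite{DNR,Nagai}, and its combination with the second
moment to \cite{GGL}. We prove the versions that we need.

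\paragraph{Couplings and hypercontractivity}
The passage from the total loss to one window uses coupling by change of measure
\cite{ATW} and reflection coupling with a concave distance \cite{Eberle}. It also uses the
derivation of hypercontractivity from Harnack inequalities, as in \cite{Wang}. Control of a singular
interaction by the Fisher information follows \cite{FHM}.

\section{Methodology}

\subsection{Preliminaries and assumptions}

Let $d\ge2$ and $0<T<\infty$, and let $\|\cdot\|_q$ be the norm of $L^q(\R^d)$.
For a function $g\ge0$ of time, put
\[
[g]_t=\sup_{0<r\le t}\int_{r/2}^r g .
\]
An \emph{energy solution} is a distributional solution in
$C([0,T];L^2)\cap L^2(0,T;H^1)$.

(A.1) The coefficients are measurable, $f$ and $D$ are bounded, $D$ is symmetric,
$D\ge\nu I$ with $\nu>0$, and $|K_t(x,y)|\le\kappa_0+\kappa/|x-y|$.

(A.2) The probability densities $\rs_t$ and $\rho_t$ are bounded energy solutions of
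\eqref{MFPE} and \eqref{TE}, with $\rs_t>0$ a.e.\ for $t>0$ and $\int_0^T\ell<\infty$.

Assumption (A.2) is qualitative. The norms in it do not enter Theorem~\ref{main}.

\subsection{Uniform control of the KL divergence}

\begin{theorem}\label{main}
Assume (A.1) and (A.2), with $D=\nu I$ and $f=0$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $|K_t(x,y)|\le\kappa_d\,\nu/|x-y|$, where $\kappa_d>0$ is a small constant
depending only on $d$.
\item[(ii)] $d=2$ and $K$ is given by \eqref{planar}, with $\chi<4\nu$ and any $\gamma$.
\end{itemize}
There are $C<\infty$ and $\varepsilon_0\in(0,\infty]$, depending only on $d$ in case (i) and
only on $(\chi/\nu,\gamma/\nu)$ in case (ii), such that
\begin{equation}\label{mainbound}
\sup_{t\le T}H(t)\le C\bigl(H(0)+[\ell]_T\bigr)
\qquad\text{whenever }H(0)+[\ell]_T<\varepsilon_0 .
\end{equation}
One can take $\varepsilon_0=\infty$ in case (i), and in case (ii) when $\chi\le0$.
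\end{theorem}

\paragraph{Remark}
Since $[\ell]_T\le\int_0^T\ell$, this gives the integrated estimate of \cite{LWX}
for these kernels, with a universal constant. For $\ell=0$ it is a stability theorem for
the equation itself. In particular, on bounded probability densities the planar Navier-Stokes
flow increases the KL divergence by at most a factor depending on the Reynolds number.

\subsection{General coefficients on a finite horizon}

The next result includes the bounded coefficients considered in \cite{LWX}, for uniformly
elliptic $D$. It also allows a critical singularity of any sign and strength.

\begin{theorem}\label{finite}
Assume (A.1) and (A.2), and let $B$ satisfy
\[
T+\int\rho_0\log(1+\rho_0)+\int\rs_0\log(1+\rs_0)
+\int_0^T\|b_t(\cdot,\rs_t)\|_\infty^2\,dt\le B .
\]
Put $\mathcal E=H(0)+\int_0^T\ell$. There are $C,\varepsilon_0>0$, depending only on
$d,\nu,\kappa_0,\kappa,B$, such that $\kappa^2\mathcal E\le\varepsilon_0$ implies
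$\sup_{t\le T}H(t)\le C\mathcal E$.
\end{theorem}

The constants involve no derivative or lower bound of a density, and no norm of the network.
Both theorems are proved in \ref{proofs}.

\section{Examples}

\subsection{Particles in a harmonic trap}

Let $D=\nu I$, let $K$ be as in Theorem~\ref{main}, and let $f_t(x)=z_t-x$ with a bounded
moving center $z_t$. Solve $m_t'=z_t-m_t$ with $m_0=0$, and set
$x=m_t+e^{-t}\tilde x$ and $\tau=(e^{2t}-1)/2$.
This change of variables removes $f$. It preserves (A.2), conditions (i) and (ii), the KL
divergence and the measure $\ell\,dt$. A window $(\tau/2,\tau)$ has length less than one in the
variable $t$. Hence, with constants independent of $T$ and of the path of the trap,
\[
\sup_{t\le T}H(t)\le C\Bigl(H(0)+\sup_{t\le T}\int_{(t-1)_+}^t\ell\Bigr)
\]
whenever the bracket is less than $\varepsilon_0$.

\subsection{Keller-Segel attraction at and above the critical mass}

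\begin{proposition}\label{KS}
Let $D=\nu I$, $f=0$, and let $K$ be given by \eqref{planar} with $\chi\ge4\nu$.
No constants $C<\infty$ and $\varepsilon_0>0$ make \eqref{mainbound} valid for all $T$ and all
solutions, even among those with $\rho_0=\rs_0$.
\end{proposition}

\subsection{Kernels with other exponents}

\begin{proposition}\label{exponent}
Let $D=I$, $f=0$, $\kappa>0$ and $\alpha\in(0,1)\cup(1,2)$. There is a kernel with
$|K(x,y)|\le\kappa|x-y|^{-\alpha}$, together with smooth positive solutions satisfying (A.2) for
each $T<T_*$, such that
\[
\mathcal E=H(0)+\int_0^{T_*}\ell<\infty,\qquad \lim_{t\to T_*}H(t)=\infty .
\]
If $\alpha<1$, then $T_*=\infty$ and $K$ is smooth and bounded with all its derivatives.
If $\alpha>1$, then for one fixed kernel $\mathcal E$ and $T_*$ can be arbitrarily small,
while the quantity $B$ of Theorem~\ref{finite} stays bounded.
\end{proposition}

Thus the decay $1/|x-y|$ in Theorem~\ref{main}(i) cannot be replaced by a slower power,
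and the singularity in either theorem cannot be replaced by a stronger power.

\section{Conclusions}

For critical interactions, the loss of MSBTM controls its KL error uniformly in time and in
the data. Within the family \eqref{planar} this holds exactly for $\chi<4\nu$.
As in Proposition~1 of \cite{LWX}, the estimates concern the continuous-time equation and the
population loss. Sampling and time discretization are not analyzed.
The constant in case (ii) is not explicit, because one step uses compactness, and we do not
know whether $\varepsilon_0=\infty$ is possible for every $0<\chi<4\nu$.
Repulsive Coulomb kernels in $d\ge3$, treated in \cite{SW}, are more singular than critical
and are not covered.

\appendix
\section{Proofs}\label{proofs}

We first prove six lemmas, then the two theorems and the two propositions. Write
\begin{gather*}
U[h]=-\int K_t(\cdot,y)h(y)\,dy,\qquad \us=U[\rs],\qquad w=\rho-\rs,\\
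\delta=D(\nabla\log\rho_t-s_t),\qquad p=\frac{d}{d-1}.
\end{gather*}
Then $\rho$ solves the Fokker-Planck equation with drift $f+\us+U[w]+\delta$, and
$\ell=\int\delta\cdot D^{-1}\delta\,\rho$. When $D=\nu I$ we rescale time so that $\nu=1$.
This divides $K$ by $\nu$ and preserves $[\ell]_T$.
The letter $s$ without a subscript denotes a time, $G_t$ is the kernel of $e^{t\Delta}$, and
$\jp{x}=(1+|x|^2)^{1/2}$. Summing over dyadic windows gives
\begin{equation}\label{dyadic}
\int_0^t(s/t)^\theta g(s)\,ds\le C_\theta[g]_t\qquad(\theta>0).
\end{equation}

By (A.1) and (A.2), $U[\rho]$ and $\us$ are bounded and $\delta\rho\in L^2_{t,x}$.
So the time derivatives lie in $L^2(0,T;H^{-1})$, and the usual chain rules apply.
For a bounded measurable drift $u$, the equation $dX=u_t(X)dt+\sqrt2\,dW$ has a unique strong
solution. Its transition kernels $P_{s,t}$ give the unique energy solutions of the forward and
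backward equations.

\subsection{Proof: Lemma~\ref{kernels}}

\begin{lemma}[Transition kernels]\label{kernels}
Let $u$ be bounded, with $\|u_t\|_\infty\le M/\sqrt t$ and $M\ge1$. The following hold with
constants depending only on $d$, $M$ and $q\in(1,\infty)$.
\begin{itemize}
\item[(a)] For finite measures $\mu\ge0$,
$\|\mu P_{0,t}\|_q^q\le C\mu(\R^d)\|G_t*\mu\|_\infty^{q-1}$.
\item[(b)] For some $\theta\in(0,\frac12)$,
$\|\nabla P_{s,t}\varphi\|_\infty\le C(t-s)^{-1/2}(t/s)^{1/2-\theta}\|\varphi\|_\infty$.
\item[(c)] There is $\Lambda\ge2$ such that, for every $x_0$ and $\pi_r=P_{0,r}(x_0,\cdot)$,
\[
\|P_{t/\Lambda,t}\varphi\|_{L^4(\pi_{t/\Lambda})}\le\|\varphi\|_{L^2(\pi_t)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $P'$ belong to a second drift $u'$ with the same bound. We claim that for $0\le s\le t/2$,
\begin{equation}\label{renyi}
\int\Bigl(\frac{dP_{s,t}(x,\cdot)}{dP'_{s,t}(x',\cdot)}\Bigr)^q dP'_{s,t}(x',\cdot)
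\le e^{C(1+|x-x'|^2/t)} .
\end{equation}
Run both processes with the same noise until time $t/2$. Their positions $z,z'$ then satisfy
$|z-z'|\le|x-x'|+3M\sqrt t$. Given $z,z'$, the process $X_r+2(z'-z)(t-r)/t$ on $[t/2,t]$
starts at $z'$ and ends at $X_t$. Its drift differs from $u'$ by at most
$C(t^{-1/2}+|x-x'|/t)$. Girsanov's theorem gives \eqref{renyi} for the conditional laws.
Joint convexity of the left side in the two measures removes the conditioning.

(a) Take $u'=0$ and $x'=x$. Then $P_{0,t}(x,dy)=k(x,y)G_t(y-x)dy$ with $\int k^qG_t\,dy\le C$.
By H\"older's inequality,
\[
(\mu P_{0,t})(y)^q\le(G_t*\mu)(y)^{q-1}\int k(x,y)^qG_t(y-x)\,\mu(dx).
\]
Integrate in $y$.

(b) We may mollify $u$ in space, since the kernels converge by Girsanov's theorem.
For $s\ge t/2$ the bound follows from Duhamel's formula and the singular Gr\"onwall inequality.
For $s<t/2$, couple two solutions started at $x,x'$ by reflection. Until they meet, their
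distance satisfies $dR_r\le2Mr^{-1/2}dr+2\sqrt2\,dB_r$, with a real Brownian motion $B$. Put
\[
A=e^{8M^2},\qquad \omega(y)=y+\frac AM(1-e^{-My}),\qquad\theta=\frac1{4+4A}.
\]
Then $y\le\omega(y)\le(1+A)y$. Treating $y\le8M$ and $y\ge8M$ separately, we find
\[
4\omega''+(2M-y/2)\omega'\le2M-y/2-2MAe^{-My}\le-y/4\le-\theta\omega .
\]
By It\^o's formula, $r^\theta\omega(R_r/\sqrt r)$ is a supermartingale. Thus
$\E R_{t/2}\le C(t/s)^{1/2-\theta}|x-x'|$. Apply this to the Lipschitz function
$P_{t/2,t}\varphi$.

(c) Let $s=t/\Lambda$ and $k_x=dP_{s,t}(x,\cdot)/d\pi_t$. Let $X,X'$ be independent with law
$\pi_s$. We can realize them so that $|X-X'|\le\sqrt s\,(4M+2|Z|)$, with $Z$ standard Gaussian.
Since $\pi_t=\E P_{s,t}(X',\cdot)$, part (b), \eqref{renyi} and convexity give
\[
\int|k_x-1|\,d\pi_t\le C\Lambda^{-\theta}\,\frac{\E|x-X'|}{\sqrt s},\qquad
\int|k_x-1|^3d\pi_t\le C\,\E e^{C|x-X'|^2/t}.
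\]
By the Cauchy-Schwarz inequality, for large $\Lambda$,
\[
\int\|k_x-1\|_{L^2(\pi_t)}^4\,\pi_s(dx)\le C\Lambda^{-\theta}\le\tfrac1{16}.
\]
Let $m$ and $v^2$ be the mean and variance of $\varphi$ under $\pi_t$. Then
$\psi=P_{s,t}\varphi-m$ has $\pi_s$-mean zero and $\|\psi\|_{L^4(\pi_s)}\le v/2$. Therefore
\[
\int(m+\psi)^4d\pi_s\le\int(m^4+8m^2\psi^2+3\psi^4)\,d\pi_s\le(m^2+v^2)^2.\qedhere
\]
\end{proof}

\subsection{Proof: Lemma~\ref{memory}}

\begin{lemma}[One window controls the KL divergence]\label{memory}
Let $D=I$, $f=0$ and $\|\us_t\|_\infty\le M/\sqrt t$. Then, with $C=C(d,M)$,
\[
H(t)\le H(0)+C[\ell]_t+C\Bigl[\int|U[w]|^2\rho\Bigr]_t .
\]
\end{lemma}

\begin{proof}
Let $P$ belong to $\us$, and put $\beta=U[w]+\delta$ and $g=\int|\beta|^2\rho$.
For $\psi\in L^2\cap L^\infty$ and $a>0$, let $v_r=P_{r,t}e^{\psi/a}$. This function is bounded
above and away from zero, and $v-1$ is an energy solution of the backward equation. Hence
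\[
\frac d{dr}\int\rho_r\log v_r=\int\rho_r\bigl(\beta\cdot\nabla\log v_r-|\nabla\log v_r|^2\bigr)
\le\frac{g(r)}4 .
\]
For all $0\le s<t$ this gives
\begin{equation}\label{dual}
\int\psi\rho_t\le\int a\log\bigl(P_{s,t}e^{\psi/a}\bigr)\rho_s+\frac a4\int_s^tg .
\end{equation}
Fix $\psi_0\in C_c(\R^d)$ and define
\[
t_k=t\Lambda^{-k},\qquad
\psi_{k+1}=2^{1-k}\log P_{t_{k+1},t_k}e^{2^{k-1}\psi_k}\in L^2\cap L^\infty.
\]
By Lemma~\ref{kernels}(c), the number $2^{-k}\log P_{0,t_k}e^{2^k\psi_k}(x_0)$ is nonincreasing
in $k$ for every $x_0$. Use \eqref{dual} on $[t_{k+1},t_k]$ with $a=2^{1-k}$ for $k<n$, and on
$[0,t_n]$ with $a=2^{-n}$. Letting $n\to\infty$, we obtain
\begin{align*}
\int\psi_0\rho_t&\le\int\log\bigl(P_{0,t}e^{\psi_0}\bigr)\rho_0
+\sum_{k\ge0}2^{-k-1}\int_{t_{k+1}}^{t_k}g\\
&\le H(0)+\log\int e^{\psi_0}\rs_t+C[g]_t .
\end{align*}
The last step uses $\rs_t=\rs_0P_{0,t}$ and the variational formula
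$\KL(\rho\Vert\rs)=\sup_\psi\{\int\psi\rho-\log\int e^\psi\rs\}$.
Now take the supremum over $\psi_0$.
\end{proof}

\subsection{Proof: Lemma~\ref{Lp}}

\begin{lemma}[The interaction term]\label{Lp}
(a) Let $\mathfrak h^2=\int(\sqrt\rho-\sqrt{\rs})^2\le\min(2,H)$. Then
\begin{equation}\label{interaction}
\int|U[w]|^2\rho\le C_d\,\mathfrak h^2\bigl(\kappa_0^2+\kappa^2\|\rho\|_p^2
+\kappa^2\|\rs\|_p^2\bigr).
\end{equation}
If $\kappa_0=0$, then $\int|U[\sigma]|^2\sigma\le C_d\kappa^2\|\sigma\|_p^2$ for every
probability density $\sigma$.

(b) Let the probability densities $\sigma_t$ form a bounded energy solution of
$\partial_t\sigma+\nabla\cdot((u+\beta)\sigma)=\nabla\cdot(D\nabla\sigma)$. Suppose that $u$ is
bounded, $\nabla\cdot u\ge0$ and $\iint|\beta|^2\sigma<\infty$.
For $a>0$ let $F_a(r)=(r+a)\log(1+r/a)-r$. There is $c_d>0$ such that
\begin{equation}\label{trunc}
\frac d{dt}\int F_a(\sigma)+2c_d\nu\|\sigma\|_p^2
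\le C_d\nu a^{2/d}+\frac12\int\beta\cdot D^{-1}\beta\,\sigma .
\end{equation}

(c) If in addition $D=I$ and $\int|\beta|^2\sigma\le c_d\|\sigma\|_p^2+g(t)$, then
$[\|\sigma\|_p^2]_T\le C_d(1+[g]_T)$.
\end{lemma}

\begin{proof}
(a) The bounded part of $K$ is handled by $\|w\|_1\le2\mathfrak h$. For the singular part,
the H\"older and Hardy-Littlewood-Sobolev (HLS) inequalities give
\begin{equation}\label{HLS}
\int|U[h]|^2\rho\le\|\rho\|_p\|U[h]\|_{2d}^2\le C\kappa^2\|\rho\|_p\|h\|_{2d/(2d-1)}^2 .
\end{equation}
Now use $\|w\|_{2d/(2d-1)}\le\mathfrak h\|\sqrt\rho+\sqrt{\rs}\|_{2p}$ and
$\|\sigma\|_{2d/(2d-1)}^2\le\|\sigma\|_p$.

(b) We have $F_a''(r)=1/(r+a)$. The drift $u$ contributes
$-\int\Theta(\sigma)\nabla\cdot u\le0$, where $\Theta(r)=\int_0^ry/(y+a)\,dy$.
By Young's inequality, the other terms contribute at most
$-\frac\nu2\int|\nabla\sigma|^2/(\sigma+a)+\frac12\int\beta\cdot D^{-1}\beta\,\sigma$.
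Finally, the Sobolev inequality for $(\sigma-a)_+$ gives
\[
\|\sigma\|_p\le a^{1/d}+C\int_{\{\sigma>a\}}|\nabla\sigma|
\le a^{1/d}+C\Bigl(\int\frac{|\nabla\sigma|^2}{\sigma+a}\Bigr)^{1/2}.
\]

(c) Let $\Phi(t)=\int F_{a(t)}(\sigma_t)$ with $a(t)=t^{-d/2}$. Since
$-r/a\le\partial_aF_a(r)\le0$, the time dependence of $a$ adds at most $d/(2t)$ to
\eqref{trunc}. Also $0\le F_a(r)\le r\log(1+r/a)\le Cr(r/a)^{p-1}$ and $p\le2$, so
$\Phi\le C(1+t\|\sigma\|_p^2)$. Hence, for some $c>0$,
\[
\Phi'+c\,\Phi/t+c_d\|\sigma\|_p^2\le C/t+g .
\]
Multiply by $t^c$, integrate from $0$, and use \eqref{dyadic}.
\end{proof}

\subsection{Proof: Lemma~\ref{profiles}}

In the next three lemmas $K$ is given by \eqref{planar}, $\nu=1$, $f=0$ and $\chi<4$.
Constants depend only on $(\chi,\gamma)$ unless stated otherwise. With $Nh=\log|\cdot|*h$,
we have
\begin{equation}\label{Ubounds}
\begin{gathered}
U[h]=-\chi\nabla Nh-\gamma\nabla^\perp Nh,\qquad\nabla\cdot U[h]=-2\pi\chi h,\\
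\|U[h]\|_4\le C\|h\|_{4/3},\qquad\|U[h]\|_\infty\le C\|h\|_{4/3}^{1/2}\|h\|_4^{1/2}.
\end{gathered}
\end{equation}
For $m\ge0$ with $m\chi<4$, a \emph{profile} is a smooth positive radial probability density
$Q$ such that
\begin{equation}\label{profile}
\nabla\log Q=-x/2-m\chi\nabla NQ .
\end{equation}
Profiles exist: minimize
$\int\sigma(\log\sigma+|x|^2/4+\frac12m\chi N\sigma)$ over radial probability densities.
For $\chi>0$ the direct method applies by the logarithmic HLS inequality; see also
\cite[Proposition~1]{BM}. For $\chi\le0$ it applies because $\log|x-y|\le|x|+|y|$.
With $Q_t(x)=t^{-1}Q(x/\sqrt t)$, the function $mQ_t$ solves \eqref{MFPE}.

Every profile satisfies $\partial_rQ<0$ for $r>0$. This is clear when $m\chi\ge0$.
When $m\chi<0$, evaluating $\Delta\log Q=-1+2\pi m|\chi|Q$ at a maximum of $Q$ shows that it is
nonpositive everywhere. By uniqueness for the radial ODE it cannot vanish on a centered disc,
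and the claim follows by integration.

\begin{lemma}[Self-similar profiles]\label{profiles}
(a) $\|\rs_t\|_\infty\le C/t$. In particular $\|\us_t\|_\infty\le M/\sqrt t$ with
$M=M(\chi,\gamma)$.

(b) For $m\in[0,1]$ the profile $Q^m$ is unique, and
$Q^m\asymp\jp{x}^{-m\chi}e^{-|x|^2/4}$ uniformly in $m$.

(c) Let $m\in[0,1]$. Let probability densities $\sigma_t$ form a bounded energy solution of
$\partial_t\sigma+\nabla\cdot(mU[\sigma]\sigma)=\Delta\sigma$ on $[t_0,1]$ for every $t_0>0$.
If $\int|x|^2\sigma_t\to0$ as $t\to0$, then $\sigma_t=Q^m_t$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison.}
Let $\sigma\ge0$ have mass $m_0$ and be a bounded energy solution of \eqref{MFPE} on $[t_0,T]$
for every $t_0>0$. By parabolic regularity, $\sigma$ is smooth for $t>0$, and it vanishes at
infinity locally uniformly in $t$. Let $Q$ be a profile for some $m>m_0$. We claim that
\begin{equation}\label{compare}
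k(v,t):=\sup_{|E|=v}\int_E\sigma_t\le\int_{\pi|x|^2<v}mQ_t .
\end{equation}
Fix $t_0>0$, and let $\bar k(v,t)$ be the right side evaluated at time $t-t_0+\tau$. Then
\[
\bar k_t=4\pi v\bar k_{vv}+2\pi\chi\bar k\bar k_v,\qquad\bar k_{vv}<0\quad(v>0).
\]
For small $\tau>0$, concavity gives
$\bar k(v,t_0)\ge\min(m_0,v\|\sigma_{t_0}\|_\infty)\ge k(v,t_0)$.
Choose $L>2\pi|\chi|\sup\bar k_v$ and $\varepsilon>0$.

Suppose that $k$ first touches $\bar k+\varepsilon e^{Lt}$ at $(v,t)$. Then $t>t_0$ and
$0<v<\infty$. Put $\lambda=\bar k_v(v,t)$, and consider
\[
\Psi(\lambda',t')=\int(\sigma_{t'}-\lambda')_+=\sup_{v'}\bigl(k(v',t')-\lambda'v'\bigr).
\]
Let $\bar\Psi$ be the same transform of $\bar k+\varepsilon e^{Lt}$. Then $\Psi\le\bar\Psi$ for
$t_0\le t'\le t$, with equality at $(\lambda,t)$. At that point
\[
\bar\Psi_\lambda=-v,\qquad\bar\Psi_{\lambda\lambda}=1/|\bar k_{vv}|,\qquad
\bar\Psi_t=\bar k_t+L\varepsilon e^{Lt}.
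\]
The convex function $\Psi(\cdot,t)$ is therefore differentiable at $\lambda$. So
$\{\sigma_t=\lambda\}$ is null, and $E=\{\sigma_t>\lambda\}$ has area $v$ and mass $k(v,t)$.
Consequently
\begin{equation}\label{touch}
\bar\Psi_t\le\Psi_t=\int_E\partial_t\sigma=-\mathcal P+2\pi\chi\lambda k,
\qquad\mathcal P=-\int_E\Delta\sigma .
\end{equation}
Let $E_\eta=\{\lambda<\sigma_t<\lambda+\eta\}$. Testing $-\Delta\sigma$ against
$\min(1,(\sigma-\lambda)_+/\eta)$ gives
$\int_{E_\eta}|\nabla\sigma|^2=(\mathcal P+o(1))\eta$ as $\eta\downarrow0$.
By the coarea formula and the isoperimetric inequality,
\[
(4\pi v+o(1))\eta^2\le\Bigl(\int_{E_\eta}|\nabla\sigma|\Bigr)^2
\le(\mathcal P+o(1))\,\eta\,|E_\eta| .
\]
The inequality $\Psi\le\bar\Psi$ gives $\liminf|E_\eta|/\eta\le1/|\bar k_{vv}|$. Hence
$\mathcal P\ge4\pi v|\bar k_{vv}|$, and \eqref{touch} reduces to $L\le2\pi\chi\lambda$.
This contradicts the choice of $L$. Sending $\varepsilon$, $\tau$ and $t_0$ to zero in this
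order proves \eqref{compare}.

\emph{Step 2: bounds.}
Fix $1<m_1<m_2$ with $m_2\chi<4$. Use \eqref{compare} with $m=m_2$ and let $v\to0$.
This gives $\|\sigma_t\|_\infty\le C/t$ for every solution of mass at most $m_1$, which proves (a).
It also gives $m\|Q\|_\infty\le C$ for every profile with $m\le m_1$.

If $n(r)$ is the mass of $Q$ in the disc $B_r$, then
$\partial_r\log Q=-r/2-m\chi n(r)/r$ and $mn(r)\le C\min(r^2,1)$.
So $Q/Q(0)$ is Gaussian up to polynomial factors. It follows that $Q(0)\asymp1$ and
$1-n(r)\le Ce^{-r^2/8}$. Integrating once more gives the two-sided bound in (b), for all
profiles with $m\le m_1$.

\emph{Step 3: rigidity.}
For $m=0$, part (c) concerns the heat equation and is standard. Let $m>0$.
By Step~2, profiles for some sequence $m'\downarrow m$ converge to a profile $Q$ for $m$.
Apply \eqref{compare} to $m\sigma$ and pass to the limit:
\[
\int_{B_r}\sigma_t\le\sup_{|E|=\pi r^2}\int_E\sigma_t\le\int_{B_r}Q_t .
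\]
By the virial identity, both $\sigma_t$ and $Q_t$ have second moment $(4-m\chi)t$.
Since $\int|x|^2\sigma_t=\int_0^\infty2r(1-\int_{B_r}\sigma_t)\,dr$, both inequalities are
equalities for all $r$. The first equality makes $\sigma_t$ radial, and the second gives
$\sigma_t=Q_t$. Applied to the solution generated by any other profile, this also proves
uniqueness.
\end{proof}

\subsection{Proof: Lemma~\ref{linear}}

Fix $m\in[0,1]$, write $Q=Q^m$, and put $\|h\|_Q^2=\int|h|^2/Q$. In the variables
$\xi=x/\sqrt t$ and $\tau=\log t$, the linearization around $mQ_t$ with a source is
\begin{equation}\label{lin}
\partial_\tau h=\Delta h+\tfrac12\nabla\cdot(\xi h)
-m\nabla\cdot\bigl(U[Q]h+U[h]Q\bigr)-\nabla\cdot F .
\end{equation}

\begin{lemma}[Linear stability]\label{linear}
On functions of integral zero there is a quadratic form $A(h)\asymp\|h\|_Q^2$ with the
following property. Every solution of \eqref{lin} with integral zero,
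$h/Q\in L^2_\tau H^1(Q)$ and $\|F\|_Q\in L^2_\tau$ satisfies
\[
\frac d{d\tau}A(h)\le-c\|\jp\xi h\|_Q^2+\|F\|_Q^2 .
\]
All constants are uniform in $m$.
\end{lemma}

\begin{proof}
Put $\varphi=h/Q+m\chi Nh$ and
\[
A(h)=\int h\varphi=\|h\|_Q^2-\frac{m\chi}{2\pi}\|\nabla Nh\|_2^2,\qquad
\mathcal D=\int Q|\nabla\varphi|^2 .
\]
Because $\int h=0$, the Fourier transform gives
$\|\nabla Nh\|_2\le C(\|\xi h\|_1+\|h\|_2)\le C\|h\|_Q$.
So only the lower bound on $A$ for $m\chi>0$ needs proof.

Let $Z=2\pi m\chi Q$ and $Z_R=8R^2/(R^2+r^2)^2$, where $r=|\xi|$. They satisfy
$-\Delta\log Z=1+Z$ and $-\Delta\log Z_R=Z_R$. Choose $R$ with $Z_R(0)=Z(0)$, so that $R\ge c$.
The radial function $g=\log(Z_R/Z)$ satisfies
\[
g(0)=0,\qquad\Delta g=1-Z_R(1-e^{-g}),
\]
and it is positive for small $r>0$. As long as $g\ge0$, we have $\Delta g\le1$ and hence
$g\le r^2/4$. Since $r^2Z_R\le2$, this gives $\Delta g\ge1/2$. Thus $g\ge r^2/8$ everywhere.
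With $y=r^2/R^2$ and $a\in(1/4,1)$ we get
\[
\frac{Z}{Z_{R\sqrt a}}\le\frac{e^{-cy}}a\Bigl(\frac{a+y}{1+y}\Bigr)^2
\le\max\Bigl\{\frac{(2a+1)^2}{9a},\frac{e^{-c/2}}a\Bigr\},
\]
by separating $y\le1/2$ from $y\ge1/2$. For $a$ close to $1$, the maximum is a constant
$\vartheta<1$. By stereographic projection, the Poincar\'e inequality on the sphere reads
$\inf_{c'}\int(\psi-c')^2Z_{R'}\le\|\nabla\psi\|_2^2$ for every $R'>0$. For $\psi=Nh$ and the
optimal $c'$, it gives
\[
\|\nabla\psi\|_2^2=-2\pi\int h(\psi-c')
\le\Bigl(\frac{2\pi\vartheta}{m\chi}\Bigr)^{1/2}\|h\|_Q\|\nabla\psi\|_2 .
\]
Hence $A(h)\ge(1-\vartheta)\|h\|_Q^2$.

By Lemma~\ref{profiles}(b), $-\log Q$ is a bounded perturbation of
$|\xi|^2/4+\frac12m\chi\log(R_0^2+|\xi|^2)$, which is uniformly convex for large $R_0$.
So $Q$ satisfies a Poincar\'e inequality uniformly in $m$.
Then $A(h)\le C\|h\|_Q\mathcal D^{1/2}$, and therefore $\|h\|_Q^2\le C\mathcal D$.
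Since $-\xi\cdot\nabla\log Q\ge|\xi|^2/2-|\chi|$, an integration by parts gives
\begin{equation}\label{weight}
\|\jp\xi h\|_Q^2\le C\|h\|_Q^2+C\int Q|\nabla(h/Q)|^2\le C\mathcal D .
\end{equation}

By \eqref{profile}, equation \eqref{lin} can be written as
\[
\partial_\tau h=\nabla\cdot\bigl(Q\nabla\varphi+m\gamma(h\nabla^\perp NQ+Q\nabla^\perp Nh)-F\bigr).
\]
The term containing $\gamma$ is orthogonal to $\nabla\varphi$. Indeed,
$\int h\nabla^\perp NQ\cdot\nabla(h/Q)=0$ because $Q$ is radial, and
$\nabla^\perp Nh\cdot\nabla Nh=0$. Moreover $\int h\,\xi\cdot\nabla^\perp Nh=0$ by
antisymmetry, so
\[
\int Q\nabla^\perp Nh\cdot\nabla\frac hQ=-\int h\nabla^\perp Nh\cdot\nabla\log Q
=m\chi\int h\nabla^\perp Nh\cdot\nabla NQ .
\]
This cancels the remaining term $m\chi\int h\nabla^\perp NQ\cdot\nabla Nh$. Therefore
\[
\frac{d}{d\tau}A(h)=-2\mathcal D+2\int F\cdot\nabla\varphi\le-\mathcal D+\|F\|_Q^2,
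\]
and \eqref{weight} finishes the proof.
\end{proof}

\subsection{Proof: Lemma~\ref{scales}}

We use the scale invariant norms
\[
\|h\|_{X_t}=\bigl[\|h\|_{4/3}^4\bigr]_t^{1/4},\qquad
\|F\|_{Y_t}=\bigl[\|F\|_1^2\bigr]_t^{1/2}.
\]

\begin{lemma}[A bounded number of regimes]\label{scales}
Let $\eta\in(0,1)$. The interval $(0,T]$ splits into at most $n_0=n_0(\chi,\gamma,\eta)$
intervals $J$, on each of which
\[
\rs_t=\sum_im_iQ_{i,t}+\rem_t,\qquad Q_{i,t}=Q^{m_i}_t(\cdot-z_i),\qquad
\|\rem\mathbf 1_J\|_{X_T}\le\eta .
\]
The sum is finite, $m_i>0$ and $\sum m_i\le1$. If the sum is not empty, then $\inf J>0$ and,
for $t\in J$ and $i\ne j$,
\begin{equation}\label{separated}
|z_i-z_j|\ge\sqrt t/\eta,\qquad t^{1/4}\|\rem_t\|_{4/3}\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\rs_0\,dx$, and let $X,X'$ be independent with law $\mu$. Let $\zeta>0$ be small, to be
chosen in terms of $\eta$. The law of $|X-X'|$ has no atoms. Its quantiles cut $(0,\infty)$
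into at most $1+\zeta^{-2}$ intervals $(a,b)$ with
\begin{equation}\label{gap}
\mathbb P(a<|X-X'|<b)<\zeta^2 .
\end{equation}
To each of them attach the time interval $J=(a^2/\zeta^2,\zeta^2b^2]$, which may be empty.
The remaining times have total measure at most $C(\zeta)$ for $dt/t$, and form at most
$C(\zeta)$ intervals. Since $\|\rs_t\|_{4/3}^4\le C/t$, they split into at most $C(\zeta,\eta)$
intervals on which the empty sum works. It remains to treat a nonempty $J$, for which
$a<\zeta^2b$.

Choose a maximal family of points $z_i$ with $\mu(\bar B(z_i,a))\ge\zeta$ and mutual distances
greater than $3a$. It is finite, and it is empty if $a=0$. By \eqref{gap}, the mutual distances
are at least $b-2a\ge b/2$. This gives the first bound in \eqref{separated} when
$2\zeta\le\eta$. Let $\mu^i$ be the restriction of $\mu$ to $\bar B(z_i,4a)$, let $m_i$ be its
mass, and let $\mu^0=\mu-\sum_{i\ge1}\mu^i$. With $P$ belonging to $\us$, put
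$\rho^i_t=\mu^iP_{0,t}$.

By maximality, $\mu^0(\bar B(x,a))<\zeta$ for every $x$. If a disc of diameter less than $b$
has $\mu^0$-mass $m$, then \eqref{gap} gives $m^2\le\zeta^2+\zeta m$, so $m\le2\zeta$.
Therefore $\|G_t*\mu^0\|_\infty\le C\zeta/t$ for $t\le\zeta^2b^2$. For these times,
Lemma~\ref{kernels}(a) and \eqref{Ubounds} give
\begin{equation}\label{dust}
\|\rho^0_t\|_{4/3}\le C(\zeta/t)^{1/4},\qquad\|U[\rho^0_t]\|_\infty\le C(\zeta/t)^{1/2}.
\end{equation}

We claim that $t^{1/4}\|\rho^i_t/m_i-Q_{i,t}\|_{4/3}\to0$ as $\zeta\to0$, uniformly in $\rs$,
$J$, $i\ge1$ and $t\in J\cap(0,T]$. Otherwise take a sequence of counterexamples. Translate and
rescale so that $z_i=0$ and $t=1$, and assume that the masses $m_i$ converge to some
$m\in[0,1]$.

The densities $\rho^i/m_i$ start in $\bar B(0,4\zeta)$ and have drift bounded by $M/\sqrt s$ at
time $s$. Their second moments are at most $C(\zeta^2+s)$. By Lemma~\ref{kernels}(a) and
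Duhamel's formula, they are uniformly bounded and equicontinuous for $s$ away from zero.
A subsequence thus converges to some $\sigma$ in every $L^q$ with $1\le q<\infty$, locally
uniformly in $s\in(0,1]$.

The field $U[\rho^0]$ tends to zero by \eqref{dust}. The sum of the $\rho^j_s$ with $j\ne0,i$ is
at most $C/s$. Its mass in any fixed disc tends to zero, because its initial support recedes to
infinity. So its field also tends to zero locally uniformly. Thus $\sigma$ satisfies the
hypotheses of Lemma~\ref{profiles}(c), and $\sigma_1=Q^m$.
By Lemma~\ref{profiles}(b) and \eqref{profile}, also $Q^{m_i}\to Q^m$ in $L^{4/3}$.
This is a contradiction.

Since $\sum m_i\le1$, the claim and \eqref{dust} give the second bound in \eqref{separated}
for small $\zeta$. That bound implies $\|\rem\mathbf 1_J\|_{X_T}\le\eta$.
\end{proof}

\subsection{Proof: Theorem~\ref{main}}

\begin{proof}[Case (i)]
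Here $\kappa_0=0$ and $\kappa\le\kappa_d$. The function $n(t)=t^{d/3}\|\rs_t\|_3$ is continuous,
and $n(0)=0$. Splitting the integral at $|x-y|=\sqrt t$ gives
$\sqrt t\|\us_t\|_\infty\le C\kappa(1+n(t))$. As long as the left side stays at most $1$,
Lemma~\ref{kernels}(a) gives $n(t)\le C_0(d)$. For small $\kappa_d$, a continuity argument
yields $\|\us_t\|_\infty\le1/\sqrt t$ on $(0,T]$.

Apply Lemma~\ref{Lp}(a) and (c) with $u=0$ and $\beta=U[\rho]+\delta$, and likewise to $\rs$.
For small $\kappa_d$ this gives $[\|\rho\|_p^2+\|\rs\|_p^2]_T\le C(1+[\ell]_T)$.
Let $\bar H=\sup_{t\le T}H(t)$. By Lemma~\ref{memory} and \eqref{interaction},
\[
\bar H\le H(0)+C[\ell]_T+C\kappa^2(1+[\ell]_T)\min(2,\bar H).
\]
In particular $\bar H$ is finite. Decreasing $\kappa_d$ so that $C\kappa^2\le1/2$ proves
\eqref{mainbound} with $\varepsilon_0=\infty$.
\end{proof}

\begin{proof}[Case (ii)]
Put $y(t)=\|w\|_{X_t}$ and $e=\|w_0\|_1+[\ell]_T^{1/2}$. The function $y$ is continuous and
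nondecreasing, with $y(0)=0$. By Pinsker's inequality, $e^2\le4(H(0)+[\ell]_T)$.
We first show that $y(T)\le Ce$ when $e$ is small.

\emph{Step 1: the equation with frozen drift.}
For $F\in L^2_{t,x}$, let $SF$ be the energy solution of
$\partial_th+\nabla\cdot(\us h)=\Delta h-\nabla\cdot F$ with zero initial value. Then
\[
\int\varphi\,(SF)_t=\int_0^t\!\!\int F_s\cdot\nabla P_{s,t}\varphi\,dx\,ds .
\]
Lemma~\ref{kernels} applies by Lemma~\ref{profiles}(a). Its part (a), with the origin of time
moved to $r$, gives $\|P_{r,t}\varphi\|_\infty\le C(t-r)^{-1/4}\|\varphi\|_4$.
Use this with $r=(s+t)/2$, and use part (b) on $[s,r]$:
\[
\|(SF)_t\|_{4/3}\le C\int_0^t(t-s)^{-3/4}(t/s)^{1/2-\theta}\|F_s\|_1\,ds .
\]
On each window, the part $s>t/2$ is controlled by the HLS inequality $L^2\to L^4$ in time.
The part $s<t/2$ is at most $Ct^{-1/4}\|F\|_{Y_t}$, by \eqref{dyadic} with
$g(s)=s^{-1/2}\|F_s\|_1$. Together with \eqref{Ubounds}, we have
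\begin{equation}\label{XY}
\begin{gathered}
\|SF\|_{X_t}\le C\|F\|_{Y_t},\qquad\|U[h]h'\|_{Y_t}\le C\|h\|_{X_t}\|h'\|_{X_t},\\
\|w_0P_{0,\cdot}\|_{X_t}+\|\delta\rho\|_{Y_t}\le Ce,\qquad\|\rs\|_{X_t}\le C .
\end{gathered}
\end{equation}
Subtracting the equations for $\rho$ and $\rs$ gives
\[
w=w_0P_{0,\cdot}+S\bigl(\delta\rho+U[w]w+U[w]\rs\bigr).
\]

\emph{Step 2: one regime.}
Let $J=(t_0,t_1]$ be an interval from Lemma~\ref{scales}. In this step the constants do not
depend on $\eta$ or on the number of profiles. Define
\[
h_i=S\bigl(m_iQ_iU[w]\mathbf 1_J\bigr),\qquad w^\circ=w-\sum_ih_i .
\]
Up to time $t_1$, the term $U[w]\rs$ is thereby replaced in the formula for $w^\circ$ by
$U[w](\rs\mathbf 1_{(0,t_0]}+\rem\mathbf 1_J)$. Hence \eqref{XY} gives, for $t\in J$,
\begin{equation}\label{passive}
\|w^\circ\|_{X_t}\le C\bigl(e+y(t)^2+y(t_0)+\eta y(t)\bigr).
\end{equation}
We claim that, for small $\eta$,
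\begin{equation}\label{active}
\Bigl\|\sum_ih_i\Bigr\|_{X_t}\le C\|w^\circ\|_{X_t}.
\end{equation}
We may assume that the sum is not empty, so that $t_0>0$. Write
$\us=m_iU[Q_i]+V_i$ and $U[w]=U[h_i]+W_i$, where
\[
V_i=U[\rem]+\sum_{j\ne i}m_jU[Q_j],\qquad W_i=U[w^\circ]+\sum_{j\ne i}U[h_j].
\]
In the variable $\xi_i=(x-z_i)/\sqrt t$, the function $\tilde h_i=th_i$ has integral zero and
vanishes at time $t_0$. It solves \eqref{lin} with $m=m_i$ and
\[
F=\sqrt t\,\bigl(V_i\tilde h_i+m_iQ^{m_i}W_i\bigr).
\]
It also lies in the weighted class of Lemma~\ref{linear}. Indeed, its defining equation has
principal part $\nabla\cdot(Q^{m_i}\nabla(\tilde h_i/Q^{m_i}))$, a bounded additional drift, and
a source flux bounded by a multiple of $Q^{m_i}$. Lions' theorem gives a solution in the weighted
class, and uniqueness of energy solutions identifies it with $\tilde h_i$.
Put $A_i=A(\tilde h_i)$.

By \eqref{Ubounds}, \eqref{separated} and $\|\rem_t\|_4\le Ct^{-3/4}$, we have
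$\sqrt t\,|U[\rem]|\le C\eta^{1/2}$. For $j\neq i$ we have $\jp{\xi_i}\jp{\xi_j}\ge1/\eta$, so
$\sqrt t\,|U[Q_j]|\le C/\jp{\xi_j}\le C\eta\jp{\xi_i}$. Thus
\begin{equation}\label{V}
\sqrt t\,|V_i|\le C\eta^{1/2}\jp{\xi_i}.
\end{equation}
To estimate $U[h_j]$ near $z_i$, rescale to $t=1$ and use
\[
\frac1{|x-x'|}\le\eta\,\frac{|x-z_i|+|x-x'|+|x'-z_j|}{|x-x'|}.
\]
Lemma~\ref{profiles}(b) gives $\|h_j\|_1+\|\jp{\xi_j}h_j\|_{4/3}\le CA_j^{1/2}$ and
$\|\jp{\xi_i}^2Q_i\|_2\le C$. By HLS and H\"older's inequality, after scaling back,
$t\int|U[h_j]|^2Q_{i,t}\le C\eta^2A_j$.

Set $\mathcal A=\sum_iA_i/m_i$. Since $\sum m_i\le1$, we have
$(\sum_jA_j^{1/2})^2\le\mathcal A$. Using \eqref{HLS} for $w^\circ$, we obtain
\begin{equation}\label{W}
t\int|W_i|^2Q_{i,t}\le Ct^{1/2}\|w^\circ_t\|_{4/3}^2+C\eta^2\mathcal A .
\end{equation}
Apply Lemma~\ref{linear}. For small $\eta$, the term containing $V_i$ is absorbed by
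\eqref{V}. Divide by $m_i$, sum over $i$, and absorb the last term of \eqref{W}. This gives
\[
t\mathcal A'\le-c\mathcal A+Ct^{1/2}\|w^\circ_t\|_{4/3}^2,\qquad\mathcal A(t_0)=0 .
\]
By \eqref{dyadic}, $\mathcal A(t)\le C\|w^\circ\|_{X_t}^2$. Since
$\sum_i\|h_i\|_{4/3}\le Ct^{-1/4}\mathcal A^{1/2}$, this proves \eqref{active}.

\emph{Step 3: all regimes.}
By \eqref{passive} and \eqref{active}, there is $C_1\ge1$, independent of small $\eta$, with
\[
y(t)\le C_1\bigl(e+y(t_0)+y(t)^2+\eta y(t)\bigr),\qquad t\in J .
\]
Fix a small $\eta\le1/(4C_1)$. This fixes $n_0$. As long as $y(t)\le1/(4C_1)$, we have
$y(t)\le2C_1(e+y(t_0))$. If $(4C_1)^{n_0+1}e<1$, then continuity and induction over the
intervals give $y(T)\le(4C_1)^{n_0}e$.

\emph{Step 4: the KL divergence.}
By \eqref{HLS}, $\int|U[w]|^2\rho\le C\|\rho\|_2\|w\|_{4/3}^2$. For $\beta=\us+U[w]+\delta$,
Young's inequality then gives
\[
\int|\beta|^2\rho\le c_2\|\rho\|_2^2+C\bigl(t^{-1}+\ell+\|w\|_{4/3}^4\bigr).
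\]
For small $e$, Lemma~\ref{Lp}(c) with $u=0$ yields $[\|\rho\|_2^2]_T\le C$. Hence
$[\int|U[w]|^2\rho]_T\le Cy(T)^2\le Ce^2$, and Lemma~\ref{memory} proves \eqref{mainbound} for
some $\varepsilon_0>0$.

Finally let $\chi\le0$. Then $\nabla\cdot U[\rho]\ge0$, so Lemma~\ref{Lp}(c) applies with
$u=U[\rho]$ and $\beta=\delta$, without any smallness. By \eqref{interaction} and
Lemma~\ref{memory}, $H(t)\le H(0)+C(1+[\ell]_T)$. This gives the bound in \eqref{mainbound} also
when $H(0)+[\ell]_T\ge\varepsilon_0$.
\end{proof}

\subsection{Proof: Theorem~\ref{finite}}

\begin{proof}
Let $b^\star=b_t(\cdot,\rs_t)$ and $\beta=U[w]+\delta$. We first justify the usual entropy
inequality. Put $\rho_\varepsilon=\rho+\varepsilon$, $\rs_\varepsilon=\rs+\varepsilon$ and
$Z=\nabla\log(\rho_\varepsilon/\rs_\varepsilon)$. The chain rule gives
\[
\frac d{dt}\int\Bigl(\rho_\varepsilon\log\frac{\rho_\varepsilon}{\rs_\varepsilon}-w\Bigr)
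=-\int\rho_\varepsilon Z\cdot DZ
+\int Z\cdot\Bigl(\beta\rho+\frac{\varepsilon w}{\rs_\varepsilon}b^\star\Bigr).
\]
Complete the square and integrate in time. The error term is controlled by
\[
\frac{\varepsilon^2w^2}{\rho_\varepsilon(\rs_\varepsilon)^2}
\le(\rho+\rs)\frac{\varepsilon}{\rs_\varepsilon},
\]
whose integral tends to zero by dominated convergence. Use the log-sum inequality at time $0$
and Fatou's lemma at time $t$. We obtain
\[
H(t)\le H(0)+\frac14\int_0^t\!\!\int\beta\cdot D^{-1}\beta\,\rho
\le\hat H(t):=\mathcal E+\frac1{2\nu}\int_0^t\!\!\int|U[w]|^2\rho .
\]
Apply \eqref{trunc}, with $a=1$ and $u=0$, to $\rs$ and to $\rho$. This gives
$\int_0^T\|\rs\|_p^2\le C$ and $\int_0^t\|\rho\|_p^2\le C(1+\hat H(t))$.
By \eqref{interaction} and Gr\"onwall's inequality,
\[
\hat H(t)\le\mathcal E\exp\bigl(C+C\kappa^2\hat H(t)\bigr).
\]
If $Ce^{C+1}\kappa^2\mathcal E<1$, the continuity of $\hat H$ gives
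$\hat H\le e^{C+1}\mathcal E$ on $[0,T]$.
\end{proof}

\subsection{Proof: Proposition~\ref{KS}}

\begin{proof}
Take $\nu=1$. For $z\in\R^2$, the density $\rho_t=\rs_t(\cdot-tz/T)$ solves \eqref{TE} with
$s_t=\nabla\log\rho_t-z/T$. It has $H(0)=0$ and $[\ell]_T=|z|^2/(2T)$.
If \eqref{mainbound} held, then $\mathfrak h^2\le H$ and the limit $z\to0$ would give
\begin{equation}\label{fisher}
\bigl\|\nabla\sqrt{\rs_T}\bigr\|_2^2\le C/T
\end{equation}
for every bounded solution. On radial solutions the term containing $\gamma$ drops out.

For $\chi=4$, the density $\pi^{-1}(1+|x|^2)^{-2}$ is stationary. This contradicts
\eqref{fisher} as $T\to\infty$.

For $\chi>4$, take the maximal bounded solution with Gaussian initial density. Its second moment
has derivative $4-\chi<0$, so its $L^\infty$ norm blows up in finite time. But \eqref{fisher}
and the Sobolev inequality bound $\|\rs_t\|_3$ near that time. They therefore bound
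$\|\us_t\|_\infty$, and hence $\|\rs_t\|_\infty$. This is again a contradiction.
\end{proof}

\subsection{Proof: Proposition~\ref{exponent}}

\begin{proof}
Let $q$ be a probability density with $\sqrt q\in C_c^\infty(\{1<|y|<2,\ y_1>0\})$, and put
$q_r=r^{-d}q(\cdot/r)$. Let $\phi\in C_c^\infty((1/3,3);[0,1])$ equal $1$ on $[1/2,2]$, and let
$\varsigma=\operatorname{sign}(\alpha-1)$. Define
\[
K(x,y)=\varsigma c\,x\,\phi(|x|/|y|)\,y_1|y|^{-\alpha-2}.
\]
For small $c>0$ we have $|K|\le\kappa|x-y|^{-\alpha}$. If $\alpha<1$, multiply $K$ by a smooth
radial cutoff in $y$ that vanishes near $0$ and equals $1$ for $|y|\ge1$.

The kernel is odd in $y$. So $\rs_t=G_{1+t}$ solves \eqref{MFPE} with zero drift.
On the support of $q_r$ we have $U[q_r]=-\varsigma c'r^{-\alpha-1}x$ with $c'>0$, where $r\ge1$
if $\alpha<1$. Everywhere, $|U[q_r]|\le Cr^{-\alpha}\mathbf 1_{E_r}$ with
$E_r=\{r/3\le|x|\le6r\}$. For $\varepsilon\in(0,1/2]$, set
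\[
r'(t)=-\varsigma\varepsilon c'r(t)^{-\alpha},\qquad
\rho_t=(1-\varepsilon)\rs_t+\varepsilon q_{r(t)},\qquad u=U[\rho]=\varepsilon U[q_r].
\]
Then $\partial_tq_r+\nabla\cdot(uq_r)=0$. So $\rho$ solves \eqref{TE} with
$s_t=(1-\varepsilon)(\nabla\rs+u\rs)/\rho$. Moreover
$\delta\rho=\varepsilon\nabla q_r-(1-\varepsilon)u\rs$, and therefore
\[
\ell\,dt\le C\Bigl(\varepsilon r^{-2}+\varepsilon^2r^{-2\alpha}\int_{E_r}\rs_t\Bigr)dt
\le C\Bigl(r^{\alpha-2}+r^{-\alpha}\int_{E_r}\rs_t\Bigr)|dr| .
\]

If $\alpha>1$, take $r(0)=\varepsilon$. Then $r$ reaches $0$ at a time
$T_*\le C\varepsilon^\alpha$, and $\int_{E_r}\rs_t\le Cr^d$. Hence
$\int_0^{T_*}\ell\le C\varepsilon^{\alpha-1}$. By convexity,
$H(0)\le C\varepsilon\log(1/\varepsilon)$, and $\int\rho_0\log(1+\rho_0)$ is bounded.

If $\alpha<1$, take $\varepsilon=1/2$ and $r(0)=1$. Then $r^{1+\alpha}\asymp1+t$. Markov's
inequality for the fourth moment gives $\int_{E_r}\rs_t\le Cr^{2\alpha-2}$. Hence
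$\int_0^\infty\ell\le C\int_1^\infty r^{\alpha-2}dr<\infty$, and $H(0)$ is finite.

In both cases $E_{r(t)}$ has $\rho_t$-mass at least $\varepsilon$, while its $\rs_t$-mass tends
to zero. Therefore $H(t)\to\infty$.
\end{proof}

\end{document}
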